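# How Many Iterates Must Hard Thresholding Pursuit Average? A Memory Threshold at a Quarter of the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified hard thresholding pursuit (MHTP) takes its gradient step from a convex combination of two iterates. We allow $M$ iterates and ask how $M$ affects the number $s$ of entries that must be kept to recover every $K$-sparse signal from every matrix with restricted condition number $\kappa$. For equal weights there is a sharp transition at $M\approx\kappa/4$. If $M>\kappa/4$, then $s\ge K+KM(\kappa+4)/(4M-\kappa)$ and an explicit step size give linear convergence and finite termination for exact data, and the iterate of least residual is stable under noise. If $M\le\kappa/4-2\sqrt\kappa$ and $K$ is large in terms of $\kappa$, then every constant step size fails on some noiseless instance, from the zero start, whenever $s\le K(\kappa-4M-8\sqrt\kappa)^2/4$. Thus the required ratio $s/K$ falls from order at least $\kappa^2$ to order $\kappa$ as $M/\kappa$ passes $1/4$. For arbitrary fixed positive weights, a quadratic lower bound holds when $M\le(\kappa-11)/8$ and $K$ is large.

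## 1. Introduction

In compressed sensing, a signal $x\in\mathbb R^n$ with at most $K$ nonzero entries is estimated from measurements $y=Ax+e$, where $A\in\mathbb R^{m\times n}$ and $e$ is noise. Thresholding algorithms work with the model

$$\min_z\left\{\tfrac12\|y-Az\|_2^2:\ \|z\|_0\le s\right\},\qquad s\ge K. \tag{1}$$

Hard thresholding pursuit (HTP) alternates a thresholded gradient step with a least-squares fit. It succeeds with $s=K$ when the restricted isometry constant satisfies $\delta_{3K}<1/\sqrt3$ [1]. For matrices with a large restricted condition number $\kappa$, one enlarges $s$, and a level of order $\kappa^2K$ suffices [2, 3].

The quadratic dependence is known to be necessary for iterative hard thresholding with its standard step size [4, 5] and for orthogonal matching pursuit with replacement [6]. It becomes linear if one changes the thresholding operator, as Liu and Barber do [4], or regularizes adaptively, as Axiotis and Sviridenko do [5, 6]. For sparse least squares with general data, a sublinear power of $\kappa$ is ruled out in polynomial time under a small-set expansion hypothesis [7].

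Another way to modify HTP is to use its history. Examples are heavy-ball momentum [8] and support selection from the sum of all past gradients [9]. Geng, Zhou, Sun, and Tang [10] introduced MHTP, which steps from $\lambda x^p+(1-\lambda)x^{p-1}$. In their experiments it recovers more signals than HTP, with a tuned step about twice as long. Their guarantee, however, has the same isometry bound as that of HTP, and its rate is best with no averaging at all.

This suggests a question that we have not found in the literature: *can averaging alone remove the quadratic dependence on $\kappa$, and how many iterates does that take?* Our contributions are as follows.

1. **Long memory suffices.** With $M>\kappa/4$ equal weights and a suitable step size, MHTP recovers all $K$-sparse signals once
$$s\ge K\left(1+\frac{M(\kappa+4)}{4M-\kappa}\right)\tag{2}$$
(Theorem 1 and Corollary 1). For $M\gg\kappa\gg1$ this is about $\kappa K/4$. The level in [4] is $(2\kappa-1)K$, although that guarantee concerns objective values and covers more general losses.

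2. **Shorter memory does not.** With $M\le\kappa/4-2\sqrt\kappa$ equal weights, long steps fail on signals of bounded sparsity, however large $s$ is (Theorem 2). Short steps stop at false fixed points. For large $K$, no constant step size then gives uniform recovery unless $s>K(\kappa-4M-8\sqrt\kappa)^2/4$ (Theorem 3). These counterexamples cover every step size and are reached from the zero start, whereas the lower bound in [4] fixes the step size and chooses the starting point.

3. **Tuning the weights saves at most about half the memory.** For arbitrary fixed positive weights, $M\le(\kappa-11)/8$, and large $K$, uniform recovery requires $s>K(\kappa-6M-9)^2/4$. In particular, for $\kappa\ge27$ the two-point MHTP needs $s>K(\kappa-21)^2/4$, whatever its coefficient and step size.

We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. The vector $z_S$ agrees with $z$ on $S$ and vanishes on the complement $\bar S$. The set $\mathcal L_s(z)$ indexes $s$ largest absolute entries of $z$, with ties broken by any fixed rule. Section 2 describes the algorithm, Section 3 contains the analysis, Section 4 gives numerical examples, and Section 5 concludes.

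## 2. Algorithm: MHTP with Memory $M$

Fix positive weights $\omega_0,\dots,\omega_{M-1}$ with sum one. *Equal weights* means $\omega_j=1/M$.

> **Algorithm 1: MHTP$_M$.**
>
> Input: $A$, $y$, a level $s$, a step size $\mu>0$, and the weights.
>
> S1. Set $x^p=0$ for $p\le0$.
>
> S2. For $p=0,1,\dots$, compute
> $$u^p=\sum_{j=0}^{M-1}\omega_jx^{p-j},\qquad S^{p+1}=\mathcal L_s\big(u^p+\mu A^T(y-Au^p)\big),$$
> $$x^{p+1}=\arg\min_z\{\|y-Az\|:\ \operatorname{supp}(z)\subseteq S^{p+1}\}.$$

The case $M=1$ is HTP, and $M=2$ is the algorithm of [10] with $\lambda=\omega_0$. For every $M$, an iteration uses one gradient and one least-squares solve.

Put $g^p=A^T(y-Ax^p)$ and $a^p=x^p+\mu g^p$. Since the gradient is affine, the vector being thresholded is

$$v^p=\sum_{j=0}^{M-1}\omega_ja^{p-j}. \tag{3}$$

We call its entries *scores*. For $p\ge1$, the normal equations show that $g^p$ vanishes on $S^p$. Hence

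$$x_i^pg_i^p=0\quad\text{for all } i. \tag{4}$$

## 3. Theoretical Analysis

**Definition 1.** Let $0<\alpha<\beta$. We write $A\in\mathcal R_{2s}(\alpha,\beta)$ if
$$\alpha\|z\|^2\le\|Az\|^2\le\beta\|z\|^2$$
for every $2s$-sparse $z$. We set
$$\kappa=\frac\beta\alpha,\qquad d=\frac{(\kappa-1)^2}{4\kappa}<\frac\kappa4 .$$

For $\xi>0$, replacing $(A,y,\mu)$ by $(\xi A,\xi y,\mu/\xi^2)$ leaves the iterates unchanged. We use this to normalize $\alpha$ and $\beta$.

### 3.1. Recovery with Long Memory

In this subsection the weights are equal, $x$ is $K$-sparse, $s>K$, and $t=(s-K)/K$. Choose $S\supseteq\operatorname{supp}(x)$ with $|S|=K$. For $p\ge1$, let $B_p$ maximize $\|g_B^p\|$ over $B\subseteq\bar S$ with $|B|\le s-K$. Define

$$h^p=x-x^p,\qquad U_p=S\cup S^p\cup B_p,\qquad E_p=\|h^p\|^2+\|g^p_{U_p}\|^2-2\mu\langle g^p,h^p\rangle .$$

Note that $|U_p|\le2s$. The isometry bounds will make each $E_p$ negative until the noise level is reached. The selection rule, in contrast, bounds their sums from below.

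**Lemma 1.** *Suppose that $1\le\mu^2\le t(M+1)/(M+t)$. If $p_0\ge1$ and $p_1\ge p_0+M-1$, then*

$$\sum_{p=p_0}^{p_1}E_p\ge-2\mu\sum_{p=p_0}^{p_0+M-1}\|g^p_S\|\,\|h^p\|. \tag{5}$$

*Proof.* By (4), $E_p=D_p+\sum_{i\in S}q_i^p$, where
$$D_p=\|x^p_{\bar S}\|^2+\|g^p_{B_p}\|^2,\qquad q_i^p=(h_i^p)^2+(g_i^p)^2-2\mu g_i^ph_i^p .$$
Fix $i\in S$. If $i\in S^p$, then $g_i^p=0$ and $q_i^p\ge0$. If $i\notin S^p$, then $h_i^p=x_i$ and $q_i^p\ge(1-\mu^2)x_i^2$. In both cases, (4) gives

$$q_i^p=x_i^2-2x_ia_i^p+(x_i^p)^2+(g_i^p)^2\ge x_i^2-2x_ia_i^p. \tag{6}$$

Suppose that $i\notin S^p$ and $p\ge M+1$. Apply (6) at the preceding $M$ times and use (3). Since $\mu^2<M+1$,

$$\sum_{j=p-M}^{p}q_i^j\ge(M+1-\mu^2)x_i^2-2Mx_iv_i^{p-1}\ge-\frac{M^2(v_i^{p-1})^2}{M+1-\mu^2}. \tag{7}$$

Choose $B\subseteq S^p\setminus S$ with $|B|=s-K=tK$. Every index of $B$ was preferred to $i$. Convexity, (4), and $\mu\ge1$ therefore give

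$$tK(v_i^{p-1})^2\le\|v_B^{p-1}\|^2\le\frac1M\sum_{j=p-M}^{p-1}\|a_B^j\|^2\le\frac{\mu^2}M\sum_{j=p-M}^{p-1}D_j. \tag{8}$$

The upper bound on $\mu$ is equivalent to $M\mu^2\le t(M+1-\mu^2)$. Thus (7) and (8) imply

$$\sum_{j=p-M}^p\left(q_i^j+\frac{D_j}K\right)\ge0. \tag{9}$$

Now partition the times backward from $p_1$. While the last remaining time $p$ is at least $p_0+M$, remove $\{p\}$ if $i\in S^p$, and remove $\{p-M,\dots,p\}$ otherwise. The sum of $q_i^j+D_j/K$ over each removed set is nonnegative. The remaining times lie in $[p_0,p_0+M-1]$, and there we use $q_i^j\ge-2\mu|g_i^jh_i^j|$. Hence
$$\sum_{j=p_0}^{p_1}\left(q_i^j+\frac{D_j}K\right)\ge-2\mu\sum_{j=p_0}^{p_0+M-1}|g_i^jh_i^j| .$$
Summing over $i\in S$ and applying the Cauchy–Schwarz inequality proves (5). ∎

Summing quadratic inequalities along a trajectory is a familiar technique in optimization [11]. The point of Lemma 1 is that each coordinate receives its own partition of time.

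**Lemma 2.** *Let $A\in\mathcal R_{2s}(\alpha,\beta)$ with $\alpha\beta=1$, and let $y=Ax+e$. Suppose that $\mu>c:=(\alpha+\beta)/2$, and put $\sigma=1-c/\mu$. If $p\ge1$ and $\|Ah^p\|\ge3\|e\|/\sigma$, then*

$$E_p\le-\mu\sigma\|Ah^p\|^2,\qquad 2\|g_S^p\|\,\|h^p\|\le3\sqrt\kappa\,\|Ah^p\|^2. \tag{10}$$

*Proof.* Let $A_U$ be the column submatrix on $U=U_p$, put $G=A_U^TA_U$, and regard $h=h^p$ as a vector on $U$. Since $g_U^p=Gh+A_U^Te$,
$$E_p=\langle h,(I+G^2-2\mu G)h\rangle+2\langle e,A_U(G-\mu I)h\rangle+\|A_U^Te\|^2 .$$
The spectrum of $G$ lies in $[\alpha,\beta]\subset[0,2\mu]$. Therefore $I+G^2\preceq2cG$ and $\|A_U(G-\mu I)h\|\le\mu\|Ah\|$. It follows that
$$E_p\le2\mu\left(-\sigma\|Ah\|^2+\|e\|\|Ah\|+\|e\|^2\right)\le2\mu\sigma\left(-1+\tfrac13+\tfrac19\right)\|Ah\|^2,$$
which gives the first inequality. The second follows from $\|h\|\le\|Ah\|/\sqrt\alpha$ and
$$\|g_S^p\|\le\sqrt\beta\,\|Ah+e\|\le\tfrac43\sqrt\beta\,\|Ah\|.\qquad∎$$

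These lemmas give convergence, stability, and finite termination.

**Theorem 1.** *Let $A\in\mathcal R_{2s}(\alpha,\beta)$ and $y=Ax+e$, where $\|x\|_0\le K<s$. Run MHTP$_M$ with equal weights and a step size satisfying*

$$\frac12\left(\frac1\alpha+\frac1\beta\right)<\mu\le\sqrt{\frac{t(M+1)}{\alpha\beta(M+t)}},\qquad t=\frac{s-K}K. \tag{11}$$

*Put $\sigma=1-(\alpha+\beta)/(2\alpha\beta\mu)$ and $\Gamma=3\sqrt\kappa/\sigma$.*

*(i) For $J\ge1$, an iterate $\hat x$ of least residual among $x^1,\dots,x^{JM}$ satisfies*

$$\sqrt\alpha\,\|x-\hat x\|\le\frac32\sqrt\Gamma\left(1-\frac1\Gamma\right)^{(J-1)/2}\|y\|+\frac5\sigma\|e\|. \tag{12}$$

*(ii) If $e=0$, then for $j\ge0$ and $p>jM$,*
$$\|x-x^p\|^2\le\Gamma M\kappa(1-1/\Gamma)^j\|x\|^2 .$$
*If also $x\ne0$ and $\theta=\min_{x_i\ne0}|x_i|$, then $x^p=x$ for all*
$$p>M\left\lceil\Gamma\ln\left(\Gamma M\kappa\|x\|^2/\theta^2\right)\right\rceil .$$

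*Proof.* Rescale so that $\alpha\beta=1$. Then $\mu>c\ge1$, and Lemma 1 applies. Write $F_p=\|Ah^p\|^2$.

First assume that $\sqrt{F_p}\ge3\|e\|/\sigma$ for $1\le p\le JM$. Put $\Sigma_j=\sum_{p=jM+1}^{JM}F_p$. Equations (5) and (10) give
$$\Sigma_j\le\Gamma(\Sigma_j-\Sigma_{j+1}),\qquad 0\le j<J .$$
Consequently,

$$\Sigma_j\le(1-1/\Gamma)^j\,\Sigma_0\le\Gamma(1-1/\Gamma)^j\sum_{p=1}^MF_p. \tag{13}$$

A least-squares residual has norm at most $\|y\|$. Hence $\sqrt{F_p}\le\|y\|+\|e\|\le\|y\|+\sqrt{F_p}/3$, so $\sqrt{F_p}\le\frac32\|y\|$. Taking $j=J-1$ in (13) yields
$$\min_{1\le p\le JM}\sqrt{F_p}\le\tfrac32\sqrt\Gamma\,(1-1/\Gamma)^{(J-1)/2}\|y\| .$$
If the assumption fails, this minimum is less than $3\|e\|/\sigma$. In either case, (12) follows from
$$\sqrt\alpha\,\|x-\hat x\|\le\|y-A\hat x\|+\|e\|\le\min_{1\le p\le JM}\sqrt{F_p}+2\|e\| .$$

If $e=0$, the assumption holds for every $J$, and $F_p\le\|y\|^2\le\beta\|x\|^2$. Then (13) gives the rate in (ii). Beyond the stated time we have $\|h^p\|<\theta$. Thus $S^p\supseteq\operatorname{supp}(x)$, and the least-squares solution is $x$. ∎

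**Corollary 1.** *The interval (11) is nonempty if and only if*
$$M>d\qquad\text{and}\qquad s>K\left(1+\frac{M(d+1)}{M-d}\right).$$
*In particular, $M>\kappa/4$ and (2) suffice. For $\alpha=1-\delta$ and $\beta=1+\delta$, the condition is*
$$\delta^2<\frac M{M+1}\cdot\frac{s-2K}{s-K}.$$

*Proof.* Since $(\alpha+\beta)^2/(4\alpha\beta)=d+1$, the interval is nonempty exactly when $d+1<t(M+1)/(M+t)$. Rearranging gives the first claim, and $d<\kappa/4$ gives the second. For the last, use $d+1=1/(1-\delta^2)$. ∎

### 3.2. Periodic Orbits That Miss the Signal

**Definition 2.** Given $\alpha,\beta$, and the weights, MHTP$_M$ *fails at $(K,s,\mu)$* if there are $A\in\mathcal R_{2s}(\alpha,\beta)$ and a $K$-sparse $x$ such that Algorithm 1 with $y=Ax$ has $x^p\ne x$ for every $p$.

There are finitely many possible iterates, so failure also excludes convergence to $x$. In this subsection we normalize $\alpha=1$ and $\beta=\kappa$. A symmetric matrix is *admissible* if its spectrum lies in $(1,\kappa)$.

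**Definition 3.** A *$(K,s)$-trap* consists of an admissible $G$, a $K$-sparse $x$, and a periodic sequence $(T_p)_{p\in\mathbb Z}$ of $s$-element sets, none containing $\operatorname{supp}(x)$, with the following property. Let $z^p$ be the vector supported on $T_p$ for which $g^p=G(x-z^p)$ vanishes on $T_p$, and put $b^p=z^p+\mu g^p$. Then, for all $p$,

$$\min_{i\in T_{p+1}}\Big|\sum_j\omega_jb_i^{p-j}\Big|>\max_{i\notin T_{p+1}}\Big|\sum_j\omega_jb_i^{p-j}\Big|. \tag{14}$$

A trap is thus a periodic orbit of the iteration for $A=G^{1/2}$. We first show that every trap can be entered from zero after a few coordinates are added. The added coordinates form a tridiagonal chain that is discovered one entry at a time, as in Nesterov's lower bounds [12]. While this happens, the chain steers the other coordinates into the trap.

**Lemma 3.** *If a $(K,s)$-trap exists for the given weights and step size, then MHTP$_M$ fails at $(K+\ell,s+\ell,\mu)$ for every integer $\ell\ge M$.*

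*Proof.* Adjoin decoupled coordinates with zero signal, if necessary, so that the trap has dimension at least $s+\ell$. Their scores are zero, so (14) persists.

*Step 1: prescribing the scores.* Put $f^p=b^p$ for $p\ge\ell$, choose $f^p$ near $b^p$ for $0\le p<\ell$, and define
$$\bar f^p=\sum_j\omega_jf^{\max(p-j,0)} .$$
Because $\ell\ge M$, a sufficiently close choice ensures that for $p\ge\ell-1$ the $s$ largest entries of $|\bar f^p|$ lie on $T_{p+1}$, with a strict gap. The map from $(f^0,\dots,f^{\ell-1})$ to $(\bar f^0,\dots,\bar f^{\ell-1})$ is linear, triangular, and invertible. We may therefore also arrange that each $|\bar f^p|$ with $p<\ell$ has distinct nonzero entries. Define
$$R_0=\varnothing,\qquad R_p=\mathcal L_{s+\ell-p}(\bar f^{p-1})\quad(1\le p<\ell),\qquad R_p=T_p\quad(p\ge\ell).$$

*Step 2: the matrix.* Let $H$ be the $\ell\times\ell$ tridiagonal matrix with diagonal entries $(\kappa+1)/2$ and adjacent entries $-(\kappa-1)/5$. It is admissible. Let $\mathbf e_j$ denote the standard basis vectors. For $0\le p\le\ell$, let $\phi^p$ be supported on $[p]$ and satisfy $(H\phi^p-\mathbf e_1)_{[p]}=0$. Put $\phi=\phi^\ell$, and set $\phi^p=\phi$ for $p>\ell$.

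The Neumann series for the inverse of a leading block of $H$ shows that $\phi^p$ is positive on $[p]$ for $p\le\ell$. Hence $H(\phi-\phi^p)$ is a positive multiple of $\mathbf e_{p+1}$ for $0\le p<\ell$. These $\ell$ vectors are linearly independent, so there is a matrix $C$ such that

$$C(\phi-\phi^p)+G\big(x-f^p_{R_p}\big)=\mu^{-1}f^p_{\bar R_p},\qquad 0\le p<\ell. \tag{15}$$

For small $\varepsilon>0$, set
$$\widetilde G=\begin{pmatrix}H&\varepsilon C^T\\ \varepsilon C&G\end{pmatrix},\qquad \tilde x=\begin{pmatrix}\phi/\varepsilon\\ x\end{pmatrix},\qquad A=\widetilde G^{1/2}.$$
Then $\widetilde G$ is admissible and $\tilde x$ is $(K+\ell)$-sparse. Let $\widetilde T_p$ consist of the first $\min(p,\ell)$ chain coordinates together with $R_p$.

*Step 3: the trajectory.* At a point $(\phi'/\varepsilon,z')$, the negative gradient is
$$\Big(\varepsilon^{-1}\big[H(\phi-\phi')+\varepsilon^2C^T(x-z')\big],\ \ C(\phi-\phi')+G(x-z')\Big).$$
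The normal equations on $\widetilde T_p$ thus form a linear system for $(\phi',z')$ that is affine in $\varepsilon^2$. At $\varepsilon=0$ it is block triangular and invertible. By (15), its solution there is $(\phi^p,f^p_{R_p})$ for $p<\ell$. For $p\ge\ell$ it is $(\phi,z^p)$. The least-squares solution on $\widetilde T_p$ therefore produces

$$a^p=\Big(\varepsilon^{-1}\big[\phi^p+\mu H(\phi-\phi^p)\big]+O(\varepsilon),\ \ f^p+O(\varepsilon^2)\Big). \tag{16}$$

This includes the zero vector at $p=0$. The errors are uniform in $p$, by eventual periodicity. The bracket in (16) is positive on $[\min(p+1,\ell)]$ and zero elsewhere.

Suppose that $S^j=\widetilde T_j$ for $1\le j\le p$. By (3) and (16), the first $\min(p+1,\ell)$ chain scores have order $1/\varepsilon$, the other chain scores are $O(\varepsilon)$, and the remaining scores are $\bar f^p+O(\varepsilon^2)$. For small $\varepsilon$, the strict gaps from Step 1 give $S^{p+1}=\widetilde T_{p+1}$. By induction this holds for all $p\ge0$. No $\widetilde T_p$ contains $\operatorname{supp}(\tilde x)$, so the algorithm fails. ∎

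**Remark 1.** This matrix is square and satisfies the isometry bounds at every order. For an example with $m\ll n$, take its direct sum with a sufficiently wide matrix in $\mathcal R_{2s}(1,\kappa)$, and extend the signal by zero. The new columns have score zero and are never selected.

We construct traps by prescribing the orbit and then finding the matrix. Goujaud, Taylor, and Dieuleveut use interpolation and symmetry in this way to build cycles of the heavy-ball method [13]. Define

$$Q(h,g)=\langle g-h,\kappa h-g\rangle=\Big(\frac{\kappa-1}2\Big)^2\|h\|^2-\Big\|g-\frac{\kappa+1}2h\Big\|^2. \tag{17}$$

The form $Q$ is a sum over coordinates. With $\chi=(\kappa+1)/(2\kappa)$, a coordinate with $h_i=\chi g_i$ contributes $dg_i^2$.

**Lemma 4.** *Let $h^p,g^p$, $p\in[N]$, be vectors such that each of $\langle h^p,h^q\rangle$, $\langle h^p,g^q\rangle$, and $\langle g^p,g^q\rangle$ depends only on whether $p=q$. Put $h(w)=\sum_pw_ph^p$, $g(w)=\sum_pw_pg^p$, and $Q_w=Q(h(w),g(w))$. Suppose that $Q_w>0$ for the all-ones vector $w=\mathbf 1$ and for every unit $w\perp\mathbf 1$. Then some admissible $G$ satisfies $Gh^p=g^p$ for all $p$.*

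*Proof.* Take an orthogonal basis of $\mathbb R^N$ containing $\mathbf 1$. It diagonalizes all three matrices of inner products. Hence the spaces $V_w=\operatorname{span}\{h(w),g(w)\}$, for $w$ in this basis, are mutually orthogonal.

By (17), $h(w)\ne0$ and
$$\varrho_w:=\frac{\|g(w)-\frac{\kappa+1}2h(w)\|}{\|h(w)\|}<\frac{\kappa-1}2 .$$
Choose a reflection $P_w$ of $V_w$, or the identity, with $\varrho_wP_wh(w)=g(w)-\frac{\kappa+1}2h(w)$. Define $G=\frac{\kappa+1}2I+\varrho_wP_w$ on $V_w$, and $G=\frac{\kappa+1}2I$ on the orthogonal complement of these spaces. Then $G$ is admissible and $Gh(w)=g(w)$ on a basis. ∎

Short steps allow false fixed points. The next lemma is a noiseless version of the stationary-point obstructions in [4–6].

**Lemma 5.** *For any weights, a $(K,s)$-trap exists if $s/K<\big((\kappa-1)/(2\kappa\mu)\big)^2$.*

*Proof.* Choose $0<\eta<1/\mu$ with $Kd\eta^2>\kappa s$. Take $K$ signal coordinates with $(x_i,z_i,g_i)=(\chi\eta,0,\eta)$, and a set $T$ of $s$ further coordinates with $(x_i,z_i,g_i)=(0,1,0)$. Then
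$$Q(x-z,g)=Kd\eta^2-\kappa s>0,$$
so Lemma 4 with $N=1$ supplies $G$. For the constant sequence $T_p=T$, the scores are $1$ on $T$ and $\mu\eta<1$ elsewhere. ∎

Long steps allow a different obstruction, in which $M+1$ signal entries are dropped in rotation. Each is dropped just after the memory of its previous absence expires. Rotating false entries make this orbit compatible with an admissible matrix.

**Lemma 6.** *Let $N=M+1$, let $1\le r\le M$ be an integer, and put $\rho=(N-r)/r$. Suppose that $1<\gamma<\kappa$ and*

$$M<d\,\frac{\rho(\gamma-1)(\kappa-\gamma)}{(\gamma+\rho)(\gamma+\kappa\rho)}. \tag{18}$$

*Then there is $\nu_0$, depending only on $\kappa,M,r,\gamma$, such that an $\big(N,\,M+\nu\binom Mr\big)$-trap exists for every integer $\nu\ge\nu_0$, every $\mu>1/\gamma$, and equal weights. If $r=1$, this holds for all positive weights.*

*Proof.* Take one signal coordinate for each $i\in\mathbb Z_N$. For each $r$-subset $O\subset\mathbb Z_N$, take $\nu$ false coordinates labelled $O$. There are $n_0=\nu\binom Nr$ false coordinates in all. For $p\in\mathbb Z_N$, let $T_p$ contain the signal coordinates $i\ne p$ and the false coordinates with $p\notin O$. Then $|T_p|=M+\nu\binom Mr$.

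Let $z^p$ be the indicator of $T_p$. For a parameter $\eta\ge r\gamma$, let $g^p$ equal $\eta$ on signal coordinate $p$, equal $\gamma$ on the false coordinates with $p\in O$, and vanish on $T_p$. Let $x$ equal $(M+\chi\eta)/N$ on the signal coordinates and zero elsewhere. Put $h^p=x-z^p$.

*Existence of $G$.* The construction is invariant under all permutations of $\mathbb Z_N$, so the inner products have the form required by Lemma 4.

For $w=\mathbf 1$, the entries of $(h(w),g(w))$ are $(\chi\eta,\eta)$ on signal coordinates and $(-r\rho,r\gamma)$ on false coordinates. Thus

$$Q_{\mathbf 1}=Nd\eta^2-n_0r^2(\gamma+\rho)(\gamma+\kappa\rho). \tag{19}$$

For a unit $w\perp\mathbf 1$, write $w(O)=\sum_{p\in O}w_p$. The corresponding entries are $(w_i,\eta w_i)$ and $(w(O),\gamma w(O))$. Counting subsets gives
$$\sum_Ow(O)^2=\binom{N-2}{r-1}=\binom Nr\frac{r^2\rho}{NM}.$$
Since $(\eta-1)(\kappa-\eta)\ge-\eta^2$, we obtain

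$$Q_w\ge-\eta^2+n_0\frac{r^2\rho}{NM}(\gamma-1)(\kappa-\gamma). \tag{20}$$

By (18), we can fix $\tau$ with
$$\frac{r^2(\gamma+\rho)(\gamma+\kappa\rho)}{Nd}<\tau<\frac{r^2\rho(\gamma-1)(\kappa-\gamma)}{NM}.$$
Take $\eta=\sqrt{\tau n_0}$, which is at least $r\gamma$ for large $\nu$. Then the right sides of (19) and (20) are positive, and Lemma 4 supplies $G$.

*The selection rule.* The scores that select $T_p$ use every residue other than $p$ exactly once. For equal weights, the values of $M(\text{score}-1)$ are:

| Coordinate | In $T_p$ | Outside $T_p$ |
|---|---|---|
| Signal | $\mu\eta-1$ | $0$ |
| False | $r(\mu\gamma-1)$ | $(r-1)(\mu\gamma-1)$ |

Since $\mu\gamma>1$ and $\eta\ge r\gamma$, condition (14) holds. If $r=1$ and the weights are positive, the scores equal $1$ outside $T_p$ and exceed $1$ on $T_p$, so (14) holds again. ∎

### 3.3. The Memory Threshold

We now return to general $\alpha$ and $\beta$. The lower bounds cover two cases.

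- **Case (E).** The weights are equal, $4M+8\sqrt\kappa\le\kappa$, and $\gamma:=\kappa-4M-7\sqrt\kappa$.
- **Case (W).** The weights are arbitrary and positive, $8M+11\le\kappa$, and $\gamma:=\kappa-6M-8$.

**Theorem 2.** *In either case there is $K_0=K_0(\kappa,M)$ such that MHTP$_M$ fails at $(K_0,s,\mu)$ for every $s\ge K_0$ and every $\mu>1/(\alpha\gamma)$.*

*Proof.* Normalize $\alpha=1$, and put $N=M+1$ and $\Delta=\kappa-\gamma<\kappa$. Condition (18) reads $W>4M$, where
$$W=\Delta\Big(1-\frac1\kappa\Big)^2\cdot\frac{\gamma-1}{\gamma+\rho}\cdot\frac{\kappa\rho}{\gamma+\kappa\rho}.$$

In Case (W), take $r=1$, so that $\rho=M$. Since $\gamma\ge2M+3$ and $\Delta=6M+8$,
$$W>(\Delta-2)\cdot\frac23\cdot\frac M{M+1}=4M .$$

In Case (E), we have $\sqrt\kappa>8$ and $\rho_0:=\gamma/\sqrt\kappa\ge1$. Take $r=\lceil N/(1+\rho_0)\rceil$. Then $1\le r\le\lceil N/2\rceil\le M$, so $\rho\ge1/2$. Also $1+\rho=N/r\le2\rho_0$, which gives $(\gamma-1)/(\gamma+\rho)\ge1-2/\sqrt\kappa$. Therefore
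$$W\ge\Delta-2-2\sqrt\kappa-\frac{\Delta\gamma}{\gamma+\kappa\rho}.$$
The last fraction is less than $4\sqrt\kappa$:

- If $r=1$, it is at most $\Delta/(M+1)<4+\frac72\sqrt\kappa<4\sqrt\kappa$.
- If $r\ge2$, then $r<2N/(1+\rho_0)$, so $\rho_0<1+2\rho\le4\rho$. The fraction is at most $\gamma/\rho<4\sqrt\kappa$.

Hence $W>4M+\sqrt\kappa-2>4M$.

Lemma 6 thus applies in both cases. Every sufficiently large $s$ can be written as
$$s=M+\nu\binom Mr+\ell,\qquad \nu\ge\nu_0,\qquad M\le\ell<M+\binom Mr .$$
Lemma 3 gives failure at level $s$ on an $(N+\ell)$-sparse signal. Both the bound on $N+\ell$ and the required size of $s$ depend only on $\kappa$ and $M$. ∎

Combining the two obstructions covers all step sizes.

**Theorem 3.** *There is $K_1=K_1(\kappa,M)$ such that the following hold for all $K\ge K_1$ and all $\mu>0$.*

*(i) In Cases (E) and (W), MHTP$_M$ fails at $(K,s,\mu)$ whenever $K\le s\le\frac14(\gamma-1)^2K$.*

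*(ii) For equal weights and any $M$, it fails whenever $K\le s\le\frac1{18}(\kappa-3)K$.*

*Proof.* Normalize $\alpha=1$.

(i) Theorem 2 handles $\mu>1/\gamma$. If $\mu\le1/\gamma$, then
$$\frac{\kappa-1}{2\kappa\mu}\ge\frac{\gamma-\gamma/\kappa}2>\frac{\gamma-1}2,$$
and the last gap does not depend on $\mu$. For large $K$, Lemma 5 therefore gives a $(K-M,s-M)$-trap throughout the stated range of $s$. Apply Lemma 3 with $\ell=M$.

(ii) The range is empty unless $\kappa\ge21$. Put $N=M+1$, $r=\lceil N/2\rceil$, and $\rho=(N-r)/r\in[1/2,1]$. Define
$$\Psi(\gamma)=\frac{d\rho\gamma^2}{(1+\rho)(\gamma+\rho)(\gamma+\kappa\rho)}.$$
Then
$$\Psi(\kappa)=\frac{d\rho}{(1+\rho)^2}\cdot\frac\kappa{\kappa+\rho}\ge\frac{(\kappa-1)^2}{18(\kappa+1)}>\frac{\kappa-3}{18}.$$
For this part, fix $\gamma\in(1,\kappa)$ so close to $\kappa$ that both $\Psi(\gamma)$ and $(\gamma-1)^2/4$ exceed $(\kappa-3)/18$. The argument in (i) handles $\mu\le1/\gamma$.

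For $\mu>1/\gamma$, keep the false coordinates of Lemma 6. Replace its signal coordinates by $K'$ coordinates that lie in no $T_p$ and have $g_i^p=r\gamma/N$ and $x_i=\chi r\gamma/N$. The level is now
$$s'=\nu\binom Mr=\frac{n_0\rho}{1+\rho}.$$
The signal scores are $\mu r\gamma/N$. They are below the score $(M-r+r\mu\gamma)/M$ of a selected false coordinate, so (14) holds.

For a unit $w\perp\mathbf 1$, only the false coordinates contribute to $Q_w$, and their contribution is positive. Moreover,
$$Q_{\mathbf 1}=r^2\left[K'd\gamma^2-n_0(\gamma+\rho)(\gamma+\kappa\rho)\right],$$
which is positive when $s'/K'<\Psi(\gamma)$. In that case Lemma 4 gives a $(K',s')$-trap.

Finally, write $s=s'+\ell$ with $M\le\ell<M+\binom Mr$, and take $K'=K-\ell$. For large $K$ we have $\nu\ge1$ and $s'/K'<\Psi(\gamma)$. Lemma 3 completes the proof. ∎

Let $s_*$ be the least $s\ge K$ for which MHTP$_M$ does not fail at $(K,s,\mu)$ for some $\mu$, with $s_*=\infty$ if there is none. The step size may depend on $K,s,\alpha,\beta$, and the weights.

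**Corollary 2.** *Fix $\varepsilon\in(0,1)$. Let $\kappa$ be sufficiently large in terms of $\varepsilon$, and let $K\ge K_1(\kappa,M)$. For equal weights,*

$$M\le(1-\varepsilon)\frac\kappa4\quad\Longrightarrow\quad s_*\ge\frac{\varepsilon^2}5\,\kappa^2K,$$

$$M\ge(1+\varepsilon)\frac\kappa4\quad\Longrightarrow\quad\frac{\kappa K}{20}\le s_*\le\frac{\kappa K}\varepsilon .$$

*For arbitrary positive weights, $M\le(\kappa-11)/8$ implies $s_*>(\kappa-3)^2K/64$.*

*Proof.* For the first implication, Case (E) applies and $\gamma-1\ge\varepsilon\kappa-8\sqrt\kappa$. The second follows from Theorem 3(ii), Theorem 1(ii), and Corollary 1, because $M/(4M-\kappa)\le1/(2\varepsilon)$. For the last claim, Case (W) gives $\gamma-1\ge(\kappa-3)/4$. ∎

**Remark 2.** Geng et al. [10] ask whether the coefficient $\lambda$ should be adjusted during the iteration. The fixed points of Lemma 5 and the orbits of Lemma 6 with $r=1$ satisfy (14) for all positive weights at once. At the given step size, no rule that chooses $\lambda_p\in(0,1)$ can therefore escape them once two consecutive iterates follow the orbit. Entry from the zero start is proved here only for fixed weights.

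## 4. Numerical Examples

The numbers in this section come from the formulas above, and no simulations are involved.

### 4.1. Two Iterates versus Seven

Let $\alpha=1$ and $\beta=25$, so that $d=5.76$. In the construction of Lemma 6, take $M=2$, $r=1$, $\gamma=7$, and $\eta=10\sqrt\nu$. For every $\nu\ge1$, equations (19) and (20) give
$$Q_{\mathbf 1}=1728\nu-1539\nu>0,\qquad Q_w\ge-100\nu+108\nu>0 .$$
This is a $(3,2+2\nu)$-trap. Now apply Lemma 3 with $\ell\in\{2,3\}$. For every $\lambda\in(0,1)$, every $\mu>1/7$, and every $s\ge6$, the two-point MHTP misses some $6$-sparse signal.

With seven equal weights and $s\ge40K$, the step size $\mu=0.5205$ satisfies (11). Every $K$-sparse signal is then recovered from every matrix in $\mathcal R_{2s}(1,25)$. The same step size thus fails with two iterates at every level $s\ge6$ and succeeds with seven once $s\ge40K$.

### 4.2. The Transition

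Table 1 shows the bounds for $\kappa=10^4$, where the critical memory is about $2500$.

**Table 1.** Bounds on $s_*/K$ for equal weights and large $K$, from Theorem 3 and (2).

| $M$ | Lower bound | Upper bound |
|---:|---:|---:|
| 2 | $2.48\times10^7$ | — |
| 1000 | $7.01\times10^6$ | — |
| 2000 | $4.21\times10^5$ | — |
| 3000 | 555 | 15007 |
| 5000 | 555 | 5003 |
| 10000 | 555 | 3336 |

## 5. Conclusion

Averaging alone reduces the worst-case sparsity overhead of HTP from quadratic to linear in the condition number. For equal weights, constant steps, and large $K$, the critical memory is $(1+o(1))\kappa/4$. Short steps leave false fixed points, and long steps create cycles unless the average is long enough. This agrees qualitatively with the link between averaging and longer steps observed in [10], although our results concern worst-case matrices rather than Gaussian ones.

Two questions remain open. First, for unequal weights the least memory that gives a linear overhead lies asymptotically between $\kappa/8$ and $\kappa/4$, and we do not know its exact constant. Second, our construction for equal weights may need $K$ exponentially large in $M$, and it would be useful to know how small $K$ can be.
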